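# A short convergence proof for the delayed weighted gradient method on strictly convex quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of Oviedo's convergence theorem for the delayed weighted gradient method, applied in exact arithmetic to a strictly convex quadratic in $n$ variables whose Hessian has condition number $\kappa$. The theorem states Q-linear convergence with factor $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, whereas its published proof yields $\rho=(\kappa-1)/(\kappa+1)$. We obtain contraction by $\rho$ at every step in one line, without the Kantorovich inequality. A dimension count then gives the known termination within $n$ steps, hence contraction by $q$ for $k\ge n-1$. It also leads to the bound $2q^k$ on the relative gradient norm. When the eigenvalues are distinct, contraction by $q$ fails at each earlier step for some starting point, so that range of $k$ cannot be enlarged.

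**Keywords** Gradient methods · Convex quadratic optimization · Krylov subspaces · Convergence rate

**Mathematics Subject Classification** 90C20 · 90C25 · 90C52 · 65F10

## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric and positive definite (SPD), and let $b\in\mathbb R^n$. Our subject is the problem

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12x^\top Ax-x^\top b, \tag{1}$$

or equivalently the linear system $Ax=b$. The *delayed weighted gradient method* (DWGM) of Oviedo [1] solves (1) by minimizing the Euclidean norm of the gradient along two lines per iteration.

Write $g_k=\nabla f(x_k)$ for the gradients at its iterates. Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the eigenvalues of $A^{1/2}$, so that $M=\lambda_1^2$ and $m=\lambda_n^2$ are the extreme eigenvalues of $A$. Put

$$q=\frac{\lambda_1-\lambda_n}{\lambda_1+\lambda_n},\qquad \rho=\frac{M-m}{M+m}=\frac{2q}{1+q^2}. \tag{2}$$

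Theorem 1 of [1] asserts, for distinct eigenvalues, that $\{g_k\}$ tends to zero Q-linearly with factor $q$:

$$\|g_{k+1}\|\le q\,\|g_k\|. \tag{3}$$

The range of $k$ matters here. The usual definition of Q-linear convergence [2] requires (3) for all sufficiently large $k$, and in this sense the theorem is true. (We write the inequality without division, to cover sequences that reach zero.) The proof in [1] claims (3) for every $k$, which is false, as Example 1 shows. That proof applies the Kantorovich inequality to $A$, so what it establishes is contraction by $\rho$.

The theorem as stated follows instead from later work. Through a series of orthogonality properties, Andreani and Raydan [3] proved that DWGM terminates finitely and minimizes the gradient norm over the space it has explored. Oviedo, Andreani and Raydan [4] extended these results to a family of methods that also contains the conjugate gradient method (CG).

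Our aim is to prove both forms of the theorem with less work. For the factor $\rho$, one chain of inequalities replaces the norm expansion, the change of variables and the Kantorovich inequality of [1]. For the factor $q$, we need a single orthogonality relation, which follows from a dimension count. We use no result of [1,3,4] and no theory of CG. The convergence statements are known or are standard consequences of [3], so the contribution lies in their proof and in determining the exact range of (3).

Section 2 recalls the related methods and the ideas borrowed from them. Section 3 contains the whole convergence proof. Section 4 shows that the one-step bounds cannot be improved, and Sect. 5 concludes.

## 2 Minimal gradient method and its variants

The minimal gradient method moves from $x$ to $x-\alpha\nabla f(x)$, with $\alpha$ chosen to make the new gradient as short as possible. A classical way to bound such a step is to compare it with the fixed step-size

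$$\tau=\frac{2}{m+M},\qquad\text{for which}\qquad |1-\tau t|\le\rho\quad\text{on } [m,M]. \tag{4}$$

See Greenbaum [5]. Behling, Guigues and Oviedo [6] recently used the same comparison for the method of ellipcenters.

Stiefel's conjugate residual method [7] minimizes the gradient norm over a whole affine Krylov space. Its standard analysis replaces $1-\tau t$ by a Chebyshev polynomial [5]. We borrow both comparisons and write them out in full.

The method of parallel tangents of Shah, Buehler and Kempthorne [8] searches along the same two kinds of line as DWGM, but it minimizes $f$. Luenberger and Ye [9] prove that it agrees with CG on quadratics. They observe that an orthogonality relation valid at two points of the second line holds along all of it, and then appeal to the expanding subspace theorem for CG. Lemma 1 below adapts their observation and replaces that appeal by counting dimensions.

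## 3 A short convergence proof

We work in exact arithmetic with zero stopping tolerance, since a positive tolerance only truncates the sequence. Once $g_k=0$, we set $x_j=x_k$ for all $j>k$.

**Algorithm 1** (DWGM [1]). Choose $x_0$ and set $x_{-1}=x_0$. For $k=0,1,\dots$, while $g_k\neq0$, compute

$$
\begin{aligned}
w_k&=Ag_k, & \alpha_k&=\frac{g_k^\top w_k}{\|w_k\|^2}, & y_k&=x_k-\alpha_kg_k,\qquad r_k=\nabla f(y_k),\\
d_k&=r_k-g_{k-1},\quad & \beta_k&=-\frac{g_{k-1}^\top d_k}{\|d_k\|^2},\quad & x_{k+1}&=x_{k-1}+\beta_k(y_k-x_{k-1}).
\end{aligned}
$$

Since $\nabla f$ is affine, $r_k=g_k-\alpha_kw_k$ and $g_{k+1}=g_{k-1}+\beta_kd_k$. The choices of $\alpha_k$ and $\beta_k$ therefore mean the following.

- **(P1)** $r_k\perp w_k$, so $r_k$ is the shortest vector on the line $g_k+\mathbb Rw_k$.
- **(P2)** $g_{k+1}\perp d_k$, so $g_{k+1}$ is the shortest vector on the line through $g_{k-1}$ and $r_k$.

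Both $w_k$ and $d_k$ are nonzero while $g_k\ne0$, so the algorithm is well defined. Indeed, $g_k^\top w_k>0$ gives $w_k\neq0$ and $\|r_k\|<\|g_k\|$. Inductively $\|g_k\|\le\|g_{k-1}\|$, so $d_k\ne0$, and then $\|g_{k+1}\|\le\|r_k\|<\|g_k\|$. At $k=0$ the two lines coincide, so $g_1=r_0$.

**Example 1** Take $A=\operatorname{diag}(1,4)$ and $g_0=(2,1)^\top$. Then $\alpha_0=2/5$ and $g_1=\frac35(2,-1)^\top$. Thus $\|g_1\|/\|g_0\|=3/5=\rho$, while $q=1/3$, so (3) fails at $k=0$. The same failure appears in Table 1 of [1], where the first ratio is $1.3578/2\approx0.679$ and $q\approx0.635$.

Let $V_0=\{0\}$ and $V_k=\operatorname{span}\{Ag_0,\dots,A^kg_0\}$. The idea of the next lemma is that $V_{k+1}$ has at most two more dimensions than $V_{k-1}$, and the directions $w_k$ and $d_k$ fill them.

**Lemma 1** *For every $k\ge0$, we have $g_k\in g_0+V_k$ and $g_k\perp V_k$.*

*Proof* We may assume $g_0\ne0$. The case $k=0$ is trivial, and the case $k=1$ is (P1). Suppose the claim holds up to some $k\ge1$. If $g_k=0$, it holds for $g_{k+1}=g_k$ too, so let $g_k\neq0$. The vectors $w_k=Ag_k$ and $d_k=g_k-g_{k-1}-\alpha_kw_k$ lie in $V_{k+1}$, and hence $g_{k+1}\in g_0+V_{k+1}$.

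The matrix $A$ maps $V_{k-1}$ and $g_{k-1}$ into $V_k$, which is orthogonal to $g_k$. Since $A$ is symmetric,

$$w_k\perp V_{k-1}\qquad\text{and}\qquad w_k\perp g_{k-1}.$$

Together with the induction hypothesis and (P1), this shows that $g_{k-1}$ and $r_k=g_k-\alpha_kw_k$ are both orthogonal to $V_{k-1}$ and to $w_k$. The same is then true of their linear combinations $d_k$ and $g_{k+1}$.

Thus $V_{k-1}$, $\mathbb Rw_k$ and $\mathbb Rd_k$ are mutually orthogonal subspaces of $V_{k+1}$. As $w_k,d_k\ne0$ and $\dim V_{k+1}\le\dim V_{k-1}+2$,

$$V_{k+1}=V_{k-1}\oplus\mathbb Rw_k\oplus\mathbb Rd_k. \tag{5}$$

We have shown that $g_{k+1}$ is orthogonal to the first two summands, and (P2) gives the third. □

We can now prove the convergence theorem, with repeated eigenvalues allowed.

**Theorem 1** *Let $A$ be SPD and let $q,\rho$ be as in (2). For any $x_0$, Algorithm 1 in exact arithmetic has the following properties.*

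*(a) $\|g_{k+1}\|\le\rho\,\|g_k\|$ for every $k\ge0$.*

*(b) $x_n=A^{-1}b$. In particular, (3) holds for every $k\ge n-1$, so $\{g_k\}$ tends to zero Q-linearly with factor $q$.*

*(c) $\|g_k\|\le2q^k\|g_0\|$ for every $k\ge1$.*

*Proof* (a) We may assume $g_k\neq0$. By (P2), (P1) and (4), in that order,

$$\|g_{k+1}\|\le\|r_k\|\le\|(I-\tau A)g_k\|\le\rho\,\|g_k\|.$$

(b) Expanding the identity $\prod_{i=1}^n(I-\lambda_i^{-2}A)\,g_0=0$ shows that $g_0\in V_n$. By Lemma 1, $g_n$ both lies in $V_n$ and is orthogonal to it. Hence $g_n=0$.

(c) If $q=0$, use (a). Otherwise let $T_k$ be the Chebyshev polynomial of degree $k$, defined by $T_k\big(\frac{s+s^{-1}}2\big)=\frac{s^k+s^{-k}}2$. Taking $|s|=1$ shows that $|T_k|\le1$ on $[-1,1]$. Taking $s=q$ shows that $T_k(1/\rho)\ge q^{-k}/2$. By (4), the polynomial

$$p(t)=\frac{T_k\big((1-\tau t)/\rho\big)}{T_k(1/\rho)}$$

satisfies $|p|\le2q^k$ on $[m,M]$. Since $p(0)=1$, we have $p(A)g_0\in g_0+V_k$. By Lemma 1, the shortest vector in this set is $g_k$. Therefore $\|g_k\|\le\|p(A)g_0\|\le2q^k\|g_0\|$. □

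**Remark 1** Part (a) is what the argument in [1] establishes, and its proof does not need Lemma 1. Part (b) contains the theorem as stated in [1], under the usual definition of Q-linear convergence. A terminating sequence meets that definition with any factor. We therefore include (c), which shows that $q$ also controls the decrease before termination, independently of $n$.

## 4 Worst-case examples

This section is not needed for Theorem 1. It shows that, for every matrix allowed in Theorem 1 of [1], inequality (3) holds for all starting points exactly when $k\ge n-1$.

**Proposition 1** *Suppose that $\lambda_1>\dots>\lambda_n$ and $0\le k\le n-2$. The supremum of $\|g_{k+1}\|/\|g_k\|$ over all starting points with $g_k\neq0$ equals $\rho$, which exceeds $q$.*

*Proof* The supremum is at most $\rho$ by Theorem 1(a), and $\rho>q$ by (2), since $0<q<1$.

Let $E$ be spanned by $k+2$ orthonormal eigenvectors of $A$, among them $u$ and $v$ with $Au=mu$ and $Av=Mv$. Take $z\in E$ with no zero coordinate in this basis. By the Vandermonde determinant, $z,Az,\dots,A^{k+1}z$ is also a basis of $E$. Hence there is $g_0\in E$ with

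$$g_0^\top z=1,\qquad g_0^\top A^jz=0\quad(1\le j\le k+1). \tag{6}$$

Start the algorithm at $x_0=A^{-1}(b+g_0)$.

Each chosen eigenvector $e$ equals $p(A)z$ for a polynomial $p$ of degree $k+1$ whose roots are the other chosen eigenvalues. Thus $g_0^\top e=p(0)\neq0$ by (6). The Vandermonde determinant now gives $\dim V_j=j$ for $j\le k+1$. By (6) and the symmetry of $A$, the orthogonal complements of $V_{k+1}$ and $V_k$ in $E$ are therefore $\mathbb Rz$ and $\operatorname{span}\{z,Az\}$, respectively. By Lemma 1, $g_{k+1}$ and $g_k$ are the orthogonal projections of $g_0$ onto this line and this plane.

Let $h$ be the shortest vector in $z+\mathbb RAz$. Then $h,Az$ is an orthogonal basis of the plane, with $g_0^\top h=1$ and $g_0^\top Az=0$. It follows that $g_{k+1}=z/\|z\|^2$ and $g_k=h/\|h\|^2\ne0$. Hence

$$\frac{\|g_{k+1}\|^2}{\|g_k\|^2}=\frac{\|h\|^2}{\|z\|^2}=1-\frac{(z^\top Az)^2}{\|z\|^2\,\|Az\|^2}.$$

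As $z\to\sqrt M\,u+\sqrt m\,v$, the right-hand side tends to $1-4mM/(m+M)^2=\rho^2$. □

## 5 Concluding remarks

The convergence of DWGM on strictly convex quadratics follows from the two projection properties (P1) and (P2). Comparison with a fixed step gives the factor $\rho$ at every iteration. The decomposition (5) gives finite termination and the rate $q$, without any bound on $\beta_k$ or any separate conjugacy relations.

In Theorem 1 of [1], the factor $q$ has to be understood as in parts (b) and (c) above. For a bound valid at every single step, the eigenvalues of $A^{1/2}$ must be replaced by those of $A$. We have not considered rounding errors.

## References

1. Oviedo Leon, H.F.: A delayed weighted gradient method for strictly convex quadratic minimization. Comput. Optim. Appl. **74**, 729–746 (2019)
2. Nocedal, J., Wright, S.J.: Numerical Optimization, 2nd edn. Springer, New York (2006)
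3. Andreani, R., Raydan, M.: Properties of the delayed weighted gradient method. Comput. Optim. Appl. **78**, 167–180 (2021)
4. Oviedo, H., Andreani, R., Raydan, M.: A family of optimal weighted conjugate-gradient-type methods for strictly convex quadratic minimization. Numer. Algorithms (2022). https://doi.org/10.1007/s11075-021-01228-0
5. Greenbaum, A.: Iterative Methods for Solving Linear Systems. SIAM, Philadelphia (1997)
6. Behling, R., Guigues, V., Oviedo, H.: The method of ellipcenters with momentum and relaxation for convex quadratic minimization. arXiv:2608.29454 (2026)
7. Stiefel, E.: Relaxationsmethoden bester Strategie zur Lösung linearer Gleichungssysteme. Comment. Math. Helv. **29**, 157–179 (1955)
8. Shah, B.V., Buehler, R.J., Kempthorne, O.: Some algorithms for minimizing a function of several variables. J. Soc. Ind. Appl. Math. **12**, 74–92 (1964)
9. Luenberger, D.G., Ye, Y.: Linear and Nonlinear Programming, 3rd edn. Springer, New York (2008)
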